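# Primal convergence to a single optimum from dual subgradient methods: rational linear programs and network flows with generic right-hand sides or tolls

Claude

*Autonomous unpublished manuscript*

**Abstract** Weighted averages of the subproblem solutions in a dual subgradient method, called ergodic sequences, are known to approach the set of primal optima. We ask whether they converge when this set is not a singleton, as is typical of route flows. We study the unmodified, deterministic method, with harmonic or similar step lengths and a mild condition on ties. For linear programs with rational relaxed equality constraints and a rational subproblem polytope, we prove convergence for almost every right-hand side, every cost vector and every starting point. For nonlinear multicommodity flow problems with rational demands and strictly convex arc costs of the usual types, we prove that the route flows converge for almost every vector of arc tolls. The limit is the same for all slowly varying convexity weights, including the $s^k$-rules, and it lies in a finite set determined by the problem. A linear program in four variables shows that an exceptional set cannot be avoided.

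## 1 Introduction and motivation

A dual subgradient method produces one subproblem solution per iteration, and these solutions usually keep jumping between infeasible points. The standard remedy is to average them. It was justified for linear programs by Shor [17], Larsson and Liu [10] and Sherali and Choi [16], and for convex programs by Larsson et al. [12]. Gustavsson, Patriksson and Strömberg [7] treated general convexity weights for convex programs, and introduced the $s^k$-rules, which favor recent iterates.

These results bound the distance from the ergodic iterate $\bar x^t$ to the optimal set $X^*$: they show that $\operatorname{dist}(\bar x^t,X^*)\to0$. They leave open whether $\bar x^t$ has a limit. The difference matters in the application of [7], the nonlinear multicommodity flow problem (NMFP). Its optimal arc flows are unique, but its optimal route flows generally are not, even after a perturbation of the arc costs. Route flows are nevertheless used in practice [2,5].

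This paper shows that the limit exists for almost all data, without regularizing or randomizing the method. Under Assumptions 1–3 below, on step lengths, ties and weights, we prove convergence from every starting point in two settings:

- rational linear programs with relaxed equality constraints, for almost every right-hand side and all cost vectors at once (Theorem 2);
- NMFPs with rational demands and arc costs satisfying Assumption 4, for almost every vector of tolls (Theorem 3).

In both settings the limit is independent of the weights, and only finitely many limits are possible.

The proof rescales the dual error by the step length. The rescaled iterates follow a piecewise translation, up to perturbations that vanish but need not be summable. Such perturbations could carry the iterates between invariant sets on which the subproblem solutions occur with different frequencies. We exclude this by proving that, for almost all data, the limiting frequencies are constant on the cells of a finite polyhedral partition.

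Section 2 fixes the setting. Section 3 proves the result on frequencies, applies it to linear programs, and relates it to earlier work. Section 4 treats the NMFP, Sect. 5 gives an example of divergence, and Sect. 6 lists what remains open.

## 2 Background

Let $X\subset\mathbb R^n$ be a polytope with rational vertices, $A$ a rational $m\times n$ matrix, and $c\in\mathbb R^n$. For $b\in\operatorname{int}AX$, consider the program

$$\text{minimize } c^Tx\quad\text{subject to } Ax=b,\ x\in X,\tag{1}$$

with solution set $X^*$. For $u\in\mathbb R^m$, let $X(u)$ be the face of $X$ on which $(c+A^Tu)^Tx$ is minimal. If $u^*$ is dual optimal, then $X^*=\{x\in X(u^*)\mid Ax=b\}$.

### 2.1 Subgradient optimization

The dual subgradient method is

$$x^t\in X(u^t),\qquad u^{t+1}=u^t+\alpha_t(Ax^t-b),\qquad t=0,1,\dots.\tag{2}$$

**Assumption 1** (step lengths) $\alpha_t>0$, $\alpha_t\to0$, and $\sup_t|1/\alpha_{t+1}-1/\alpha_t|<\infty$.

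This implies $\sum_t\alpha_t=\infty$. It admits every harmonic series, and $\alpha_t=(t+1)^{-\beta}$ for $0<\beta\le1$.

**Assumption 2** (ties) Every neighborhood of $u^t$ contains a point $u$ with $X(u)=\{x^t\}$.

This holds whenever the subproblem solution is unique, and it allows any rule that resolves ties by perturbing the multipliers. Some condition is needed, since otherwise one could alternate at will between two identical columns.

**Proposition 1** (dual convergence [11,17]) *Let a finite concave function have a nonempty bounded set $U^*$ of maximizers over a closed convex set. If the projected subgradient method has bounded subgradients, $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$, then $\operatorname{dist}(u^t,U^*)\to0$.*

### 2.2 Ergodic sequences

The ergodic iterates are

$$\bar x^t=\sum_{s=0}^{t-1}\mu_s^tx^s,\qquad \mu_s^t\ge0,\quad\sum_{s=0}^{t-1}\mu_s^t=1.\tag{3}$$

**Assumption 3** (slowly varying weights) $\mu_0^t+\sum_{s=1}^{t-1}|\mu_s^t-\mu_{s-1}^t|+\mu_{t-1}^t\to0$.

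This covers the $s^k$-rules $\mu_s^t\propto(s+1)^k$, Shor's rule $\mu_s^t\propto\alpha_s$, and averages over any windows whose lengths tend to infinity.

Under Assumption 1 it also covers all weights satisfying [7, Assumption 2]. There, $\gamma_s^t=\mu_s^t/\alpha_s$ is bounded and nondecreasing in $s$, and tends to zero for each fixed $s$. Hence $\mu_0^t$ and $\mu_{t-1}^t$ tend to zero. Moreover,

$$|\mu_s^t-\mu_{s-1}^t|\le\alpha_s(\gamma_s^t-\gamma_{s-1}^t+C\mu_{s-1}^t).$$

The factors in parentheses have bounded sum and tend to zero for each fixed $s$. Since $\alpha_s\to0$, the sum over $s$ tends to zero.

A bounded sequence $\{x^t\}$ is *almost convergent* to $x$ if $L^{-1}\sum_{s=t}^{t+L-1}x^s\to x$ as $L\to\infty$, uniformly in $t$.

**Lemma 1** (Lorentz [13]) *If $\{x^t\}$ is almost convergent to $x$ and Assumption 3 holds, then $\bar x^t\to x$.*

## 3 Ergodic convergence to a single point

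Let $Q\subset\mathbb R^d$ be a $d$-dimensional polytope with vertex set $V\subset\mathbb Z^d$, and let $H$ be a rational positive definite matrix. Write $\|z\|=(z^THz)^{1/2}$, and $|z|$ for the Euclidean norm. For $\rho\in-\operatorname{int}Q$, a *$\rho$-run* is a sequence $\{(z_t,v_t)\}$ such that

$$v_t\in\operatorname*{argmin}_{v\in V}z_t^THv,\qquad z_{t+1}-z_t-v_t-\rho\to0.\tag{4}$$

We show in Sect. 3.4 that the rescaled iterates of (2) form a run. Most of this section proves the following result.

**Theorem 1** (frequencies along runs) *For almost every $\rho\in-\operatorname{int}Q$ there is a finite set $\mathcal F_\rho$ with the following property. For every $\rho$-run and every $\bar v\in V$, the sequence $\mathbf 1\{v_t=\bar v\}$ is almost convergent to an element of $\mathcal F_\rho$.*

Call $\rho$ *nonresonant* if $\ell^T\rho\notin\mathbb Q$ for all nonzero $\ell\in\mathbb Q^d$. The rotation by such a $\rho$ of the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ is minimal and uniquely ergodic.

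Almost every $\rho$ is nonresonant. It therefore suffices to fix a nonresonant $\rho_0\in-\operatorname{int}Q$ and to treat almost every $\rho$ in a small closed cube $B$ centered at $\rho_0$. We shrink $B$ finitely many times.

### 3.1 Chambers and the recurrent set

If $v$ minimizes $z^THv$, then $z^TH(v+\rho)\le-c_0\|z\|$ for some $c_0>0$ and all $\rho\in B$. Expanding the square gives constants $R,\eta>0$ such that

$$\|z+v+\rho\|\le\max\{R,\|z\|-2\eta\}.\tag{5}$$

Thus every run satisfies $\limsup_t\|z_t\|\le R$.

Choose a finite set $\mathcal L$ of pairwise nonparallel, nonzero integer vectors. Let it contain a multiple of each $H(v-v')$, for distinct $v,v'\in V$, and a large multiple of each coordinate vector. The *walls* are the hyperplanes $\ell^Tz=k$, with $\ell\in\mathcal L$ and $k\in\mathbb Z$. Their union is $W$, and the components of $\mathbb R^d\setminus W$ are the *chambers*. We arrange that the chambers have $\|\cdot\|$-diameter less than $\eta$.

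On each chamber the minimizer $v(z)$ in (4) is unique and constant. Extend it to a Borel selection on $W$, and put

$$T_\rho z=z+v(z)+\rho.$$

Let $K$ be the union of the chambers whose closures meet $\{\|z\|\le R+\eta\}$. By (5), $T_\rho K\subseteq K\cup W$.

A *word* is a finite sequence of chambers $C_0,\dots,C_n$. It *occurs* for $\rho$ if some $\psi$ satisfies $\psi+j\rho\in C_j$ for all $j$.

**Lemma 2** (perturbations create no new words) *Let $\rho$ be nonresonant and let $n\ge1$. There is an $\varepsilon>0$ such that, if $\psi_j\in\operatorname{cl}C_j$ for $0\le j\le n$ and $|\psi_{j+1}-\psi_j-\rho|<\varepsilon$ for $0\le j<n$, then $C_0,\dots,C_n$ occurs for $\rho$.*

*Proof* Up to integer translations, only finitely many words are involved. By compactness, it suffices to treat a word with $\psi+j\rho\in\operatorname{cl}C_j$ for all $j$.

Let $E_j$ be the rational span of the normals of the walls through $\psi+j\rho$. Suppose that $\ell_j\in E_j$ and $\sum_j\ell_j=0$. Each $\ell_j^T(\psi+j\rho)$ is rational, so $(\sum_jj\ell_j)^T\rho$ is rational. Hence $\sum_jj\ell_j=0$. Repeating the argument gives $\sum_jj^i\ell_j=0$ for all $i\ge0$, and so every $\ell_j$ is zero, by Vandermonde's determinant. The spaces $E_j$ are thus linearly independent.

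Choose $h_j$ with $\psi+j\rho+h_j\in C_j$. By independence, there is an $h$ with $\ell^Th=\ell^Th_j$ for all $\ell\in E_j$ and all $j$. For small $a>0$, the point $\psi+ah$ realizes the word. □

Identify the fiber $\psi+\mathbb Z^d$ with $\mathbb Z^d$, and define

$$K(\psi)=\{k\in\mathbb Z^d\mid\psi+k\in K\},\qquad\Phi_\psi(k)=k+v(\psi+k).$$

Both depend only on the chamber of $\psi$. Further, $T_\rho(\psi+k)=\psi+\rho+\Phi_\psi(k)$. If $\psi$ and $\psi+\rho$ lie off the walls, then $\Phi_\psi K(\psi)\subseteq K(\psi+\rho)$.

**Lemma 3** (the recurrent set) *There are integers $N,r\ge1$ such that, for $B$ small enough, every $\rho\in B$ and almost every $\psi$, the set*

$$S(\psi)=\Phi_{\psi-\rho}\circ\cdots\circ\Phi_{\psi-N\rho}\,K(\psi-N\rho)\tag{6}$$

*has $r$ elements, and $\Phi_\psi$ maps it bijectively onto $S(\psi+\rho)$.*

*Proof* The *rank* of a word is the size of the image of $K(\cdot)$ under the corresponding composition of maps $\Phi$. Among occurring words, the rank of a word is at most that of any of its subwords.

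Let $r$ be the least rank of a word occurring for $\rho_0$. By minimality of the rotation, all sufficiently long words occurring for $\rho_0$ contain an integer translate of a word of rank $r$. So there is an $N$ such that all those of length at least $N$ have rank $r$.

By Lemma 2, for small $B$, the words of lengths $N$ and $N+1$ that occur for $\rho\in B$ also occur for $\rho_0$. Hence $S(\psi)$, $S(\psi+\rho)$ and the subset $\Phi_\psi S(\psi)$ of $S(\psi+\rho)$ all have $r$ elements. □

Let $S_\rho=\{\psi+k\mid k\in S(\psi)\}$. Fix $\bar v\in V$ and define the jointly Borel functions

$$F_\rho(z)=\limsup_{n\to\infty}\frac1n\sum_{j<n}\mathbf 1\{v(T_\rho^jz)=\bar v\},\qquad G_\rho=F_\rho\mathbf 1_{S_\rho}.$$

The first identity below holds everywhere. The second holds almost everywhere, by Lemma 3:

$$F_\rho(T_\rho z)=F_\rho(z),\qquad G_\rho(z')=\sum_{z:\,T_\rho z=z'}G_\rho(z).\tag{7}$$

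The multiset $\{F_\rho(\psi+k)\mid k\in S(\psi)\}$ is invariant under $\psi\mapsto\psi+\rho$. For nonresonant $\rho$ it is therefore constant almost everywhere. Thus $F_\rho$ takes at most $r$ values on $S_\rho$, outside a null set.

### 3.2 Regularity of the limiting frequencies

Let $F^\varepsilon_\rho$ and $G^\varepsilon_\rho$ be the convolutions with a standard mollifier of radius $\varepsilon\le1$. Let $W_\varepsilon$ be the closed $\varepsilon$-neighborhood of $W$, also regarded as a subset of $\mathbb T^d$. Choose $R'\ge R$ such that $\{\|z\|\le R'\}$ contains all points within Euclidean distance $1+\operatorname{diam}B$ of $K$.

The function $\omega(z,\rho)=\varepsilon|\nabla F_\rho^\varepsilon(z)|$ is uniformly bounded. Define

$$\bar\omega(\psi,\rho)=\max_{z\in\psi+\mathbb Z^d,\ \|z\|\le R'}\omega(z,\rho),$$

$$\omega^+(\psi,\rho)=\bar\omega(\psi+\rho,\rho),\qquad\omega^-(\psi,\rho)=\max_{k\in S(\psi)}\omega(\psi+k,\rho).$$

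**Lemma 4** (small oscillation at the walls) *The function*

$$\Omega_\varepsilon(\rho)=\frac1\varepsilon\int_{W_\varepsilon\subset\mathbb T^d}(\omega^++\omega^-)\,d\psi$$

*tends to zero in $L^1(B)$ as $\varepsilon\to0$.*

*Proof* We have $\omega\to0$ at every Lebesgue point of $F_\rho$, so $\iint\bar\omega\,d\psi\,d\rho\to0$. By (7), $\omega(T_\rho z,\rho)=\omega(z,\rho)$ for $z\notin W_\varepsilon$.

Let $J_\rho$ consist of those $\psi\in W_\varepsilon$ with $\psi+j\rho\notin W_\varepsilon$ for $0<|j|\le n$. Follow orbits forward, using (5), or backward in $S_\rho$, using Lemma 3. For almost every $\psi\in J_\rho$, this gives

$$\omega^\pm(\psi,\rho)\le\bar\omega(\psi\pm j\rho,\rho),\qquad1\le j\le n.$$

For either sign, the $n$ sets $J_\rho\pm j\rho$ are disjoint in $\mathbb T^d$. Hence $\int_{J_\rho}(\omega^++\omega^-)\le(2/n)\int_{\mathbb T^d}\bar\omega$.

The image of Lebesgue measure on $B$ under $\rho\mapsto j\rho\bmod\mathbb Z^d$ has a density bounded independently of $j\ne0$. So the pairs $(\psi,\rho)$ with $\psi\in W_\varepsilon\setminus J_\rho$ have measure $O(n\varepsilon^2)$. Thus

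$$\int_B\Omega_\varepsilon\le Cn\varepsilon+\frac2{n\varepsilon}\iint\bar\omega .$$

Take $n=\lceil a/\varepsilon\rceil$, let $\varepsilon\to0$, and then let $a\to0$. □

Choose a small open ball $O$, and write $2O$ and $3O$ for its concentric dilates. We may choose $O$, and then shrink $B$, so that:

- $\operatorname{cl}(3O)+j\rho$ misses $W$ for $|j|\le N+1$ and $\rho\in B$;
- $\operatorname{diam}B$ is less than the radius of $O$;
- $j\ell^T\rho\notin\mathbb Z$ for $0<|j|\le2N$, $\ell\in\mathcal L$ and $\rho\in B$.

The set (6) is then the same set $S^*$ for all $\psi\in3O$ and $\rho\in B$.

**Proposition 2** (local constancy) *For almost every $\rho\in B$ and each $k\in S^*$, the function $F_\rho$ is constant almost everywhere on $O+k$.*

*Proof* By Lemma 4, we may let $\varepsilon\to0$ along a sequence for which $\Omega_\varepsilon\to0$ almost everywhere; note that $\Omega_\varepsilon$ is uniformly bounded. Fix a coordinate $i$ and write $\partial=\partial/\partial z_i$.

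Almost every segment of $B$ parallel to $e_i$ satisfies $\int\Omega_\varepsilon\to0$ along the segment. Parametrize one such segment as $\rho_p$, with $\rho_p-\rho_q=(p-q)e_i$, and let $I$ be a parameter interval of small length $\delta$. Constants below are independent of $\varepsilon$ and $I$.

The plan is to bound the $L^2$ norm of $\partial$ applied to an average of $F_{\rho_p}$ over $I$, uniformly in $\delta$.

*Step 1: transport.* For $0\le\tau\le1$, let

$$f_p(z,\tau)=F^\varepsilon_{\rho_p}(z+(1-\tau)\rho_p),\qquad g_p(z,\tau)=G^\varepsilon_{\rho_p}(z+(1-\tau)\rho_p).$$

With $D_p=\partial_\tau+\rho_p^T\nabla$, we have $D_pf_p=D_pg_p=0$ and $D_p-D_q=(p-q)\partial$.

Write $\langle f,g\rangle(\psi,\tau)=\sum_{k\in\mathbb Z^d}f(\psi+k,\tau)g(\psi+k,\tau)$. For $g=g_q$ or $\partial g_q$, this sum has a bounded number of nonzero terms.

If $\psi\notin W_\varepsilon$, then (7) gives $f_p(\psi+k,1)=f_p(\psi+\Phi_\psi k,0)$, and the same for $\partial f_p$. It also shows that $g_q(\psi+k',0)$ is the sum of $g_q(\psi+k,1)$ over $k\in\Phi_\psi^{-1}(k')$. Hence

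$$\langle\partial f_p,g_q\rang(\psi,1)=\langle\partial f_p,g_q\rangle(\psi,0),\qquad\psi\notin W_\varepsilon.\tag{8}$$

*Step 2: a localizing kernel.* For $|\tau|<1$, put $\psi_j=\psi+(j-\tau)\rho_p$. Define $\lambda(\psi,\tau,p)>0$ by

$$\lambda^{-2}=\sum_{\substack{|j|,|j'|\le N\\ j\ne j'}}\ \sum_{\ell,\ell'\in\mathcal L}\big(\varepsilon^2+\sin^2(\pi\ell^T\psi_j)+\sin^2(\pi\ell'^T\psi_{j'})\big)^{-1}.$$

Thus $\lambda$ is small only if the orbit is close to a wall at two different times. As a function of the variables $\ell^T\psi_j$, it has first derivatives $O(1)$ and second derivatives $O(1/\lambda)$. In particular, it is Lipschitz in $p$, with a constant $C_0$.

The terms with $\ell=\ell'$ are bounded, by the choice of $B$. If $\ell\ne\ell'$, then $(\ell^T\psi,\ell'^T\psi)$ is uniformly distributed on $\mathbb T^2$. Therefore

$$\operatorname{meas}\{\psi\in\mathbb T^d\mid\lambda\le a\}\le Ca^2,\qquad a>0.\tag{9}$$

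Fix a large constant $\Lambda\ge4C_0$. Take a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Take a smooth $\varphi$, supported in $[-\frac12,\frac12]$, with $\int\varphi^2=1$. Suppressing $(\psi,\tau)$, define

$$\sigma(p)=\int_{\min I}^p\frac{\Lambda}{\lambda(p')}\,\chi\Big(\frac{\lambda(p')}{\Lambda\delta}\Big)\,dp',\qquad\varphi_\theta(p)=\varphi(\sigma(p)-\theta),$$

$$w^0=\int_{\mathbb R}\varphi_\theta(p)\varphi_\theta(q)\,d\theta=\kappa(\Sigma),\qquad\Sigma=\sigma(p)-\sigma(q).$$

Here $\kappa$ is smooth, even and supported in $[-1,1]$, with $\kappa(0)=1$. We call the functions $\varphi_\theta$ *pieces*.

Put $h=|p-q|$ and $\lambda=\lambda(p)$. We claim that

$$|\Sigma|\le1\ \Longrightarrow\ h\le2\lambda/\Lambda,\ \text{ and }\ \tfrac12\lambda\le\lambda(p')\le\tfrac32\lambda\ \text{ for $p'$ between $p$ and $q$}.\tag{10}$$

If $\lambda\ge\Lambda\delta/2$, the first bound follows from $h\le\delta$. Otherwise, the integrand of $\sigma$ is at least $\Lambda/(2\lambda)$ within distance $\lambda/C_0\ge4\lambda/\Lambda$ of $p$, which gives the same bound. The second bound follows from the first.

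For $p'$ between $p$ and $q$, the variable $\ell^T(\psi+(j-\tau)\rho_{p'})$ has derivatives under $D_p$ and $D_q$ that are $O(h)$ and independent of $(\psi,\tau)$. Suppose that $|\Sigma|\le1$. By (10), the quantities $\Sigma$, $D_p\Sigma$, $D_q\Sigma$ and $D_qD_p\Sigma$ are then $O(h/\lambda)$, and they vanish if $\lambda>4\Lambda\delta$.

If instead $|\Sigma|>1$, then $w^0$ vanishes near $(\psi,\tau)$. Moreover $\lambda<2\Lambda h$, since otherwise the integrand of $\sigma$ would be at most $1/h$ between $p$ and $q$.

Since $\kappa'(0)=0$, in both cases $1-w^0$, $D_pw^0$, $D_qw^0$ and $D_qD_pw^0$ are bounded in absolute value by

$$C\min\{1,h^2/\lambda^2\}\,\mathbf 1\{\lambda\le C\delta\}.$$

Finally, choose a smooth $\xi\ge0$, supported in $(-1,1)$, with $\sum_{n\in\mathbb Z}\xi(\tau-n)=1$. Set

$$w(\psi,\tau,p,q)=\sum_{n\in\mathbb Z}\xi(\tau-n)\,w^0(\psi,\tau-n,p,q).$$

This function is smooth and periodic in $(\psi,\tau)$. Writing $w-1=\sum_n\xi\cdot(w^0-1)$ and using (9), we obtain, for every $\tau$,

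$$\int_{\mathbb T^d}\big(|D_pw|+|D_qD_pw|\big)\,d\psi\le Ch^2\big(1+\log(\delta/h)\big).\tag{11}$$

*Step 3: an identity.* Step 1 gives

$$D_p(g_q\,\partial f_p)=(p-q)\,\partial f_p\,\partial g_q,\qquad D_q(f_pg_q)=-(p-q)\,g_q\,\partial f_p.$$

Two integrations by parts over $\mathbb T^d\times(0,1)$ yield

$$\iint w\langle\partial f_p,\partial g_q\rangle=\frac{\big[\int w\langle\partial f_p,g_q\rangle\, d\psi\big]_{\tau=0}^{1}}{p-q}+\frac{\big[\int D_pw\,\langle f_p,g_q\rangle\, d\psi\big]_{\tau=0}^{1}-\iint D_qD_pw\,\langle f_p,g_q\rangle}{(p-q)^2}.\tag{12}$$

We integrate (12) over the pairs $p,q\in I$ with $|p-q|>a$, and let $a\to0$. By (11), the last fraction contributes $O(\delta^2)$.

*Step 4: the left-hand side of (12).* For fixed $(\psi,\tau)$, its integral over $I^2$ is a combination, with nonnegative weights, of the quantities

$$P_\theta=\Big\langle\int_I\varphi_\theta\,\partial f_p\,dp,\ \int_I\varphi_\theta\,\partial g_p\,dp\Big\rangle.$$

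Call a piece *thin* if $\lambda\le\Lambda\varepsilon$ somewhere on its support. By (10), its support then has length $O(\varepsilon)$, and $\lambda\le2\Lambda\varepsilon$ throughout it. The derivatives $\partial f_p$ and $\partial g_q$ are $O(1/\varepsilon)$, and $\int|\varphi_\theta(p)\varphi_\theta(q)|\,d\theta\le1$. By (9), thin pieces contribute $O(\varepsilon^{-2}\cdot\varepsilon\cdot\varepsilon^2)=O(\varepsilon)$ in total.

Consider any other piece, and fix $p$ in its support. Call an index $j$ *near* if $|\sin(\pi\ell^T\psi_j)|<\lambda(p)/2$ for some $\ell\in\mathcal L$. Two near indices would give $\lambda^2<\varepsilon^2+\lambda^2/2$, which is impossible for $\Lambda\ge2$.

Moving $p$ within the support, and $\psi$ by at most $\varepsilon$, moves $\psi_j$ by at most $C_1\lambda/\Lambda$, with $C_1$ independent of $\Lambda$. For $\Lambda$ large enough, every index that is not near is therefore *stable*: the chamber of $\psi_j$ does not change under these moves.

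For $0<\tau<1$, both terms of $w$ involve all of $\psi_{1-N},\dots,\psi_N$. Hence at least one of the following cases applies.

(a) *The indices $1-N,\dots,0$ are stable.* Then $S(\psi_1)$ is a fixed set $S$, and $\partial g_p(\psi+k,\tau)=\mathbf 1\{k\in S\}\,\partial f_p(\psi+k,\tau)$. So $P_\theta$ is a sum of squares.

(b) *The indices $1,\dots,N$ are stable.* Then $K(\psi_1)$ and $\Phi=\Phi_{\psi_N}\circ\cdots\circ\Phi_{\psi_1}$ are fixed. Partition $K(\psi_1)$ into the level sets of $\Phi$. By (7), $F_{\rho_p}(\psi_1+k)$ is constant on each class. By Lemma 3, each class contains exactly one element of $S(\psi_1)$. Thus $G_{\rho_p}(\psi_1+k)$ sums over each class to that same constant, and it vanishes outside $K(\psi_1)$. These linear relations survive mollification, differentiation and integration against $\varphi_\theta$. Again $P_\theta$ is a sum of squares.

Let $\mathcal O=\{(\psi,\tau)\mid0<\tau<1,\ \psi+(1-\tau)\rho_0\in2O\}$. On $\mathcal O$, the function $\lambda$ is bounded away from zero. For small $\delta$ and $\varepsilon$, we have $w=1$ there, and case (a) holds with $S=S^*$. The integrated left-hand side of (12) is therefore at least

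$$\sum_{k\in S^*}\int_{\mathcal O}\Big(\int_I\partial f_p(\psi+k,\tau)\,dp\Big)^2d\psi\,d\tau-C\varepsilon.\tag{13}$$

*Step 5: the first fraction in (12).* By (8) and the periodicity of $w$, only $\psi\in W_\varepsilon$ contributes. At both $\tau=0$ and $\tau=1$, the kernel equals $w^0(\psi,0,p,q)$. We estimate the two ends separately, piece by piece, using the uniform $L^2$ bound for truncated Hilbert transforms:

$$\Big|\iint_{|p-q|>a}\frac{\phi_1(p)\phi_2(q)}{p-q}\,dp\,dq\Big|\le C\|\phi_1\|_{L^2}\|\phi_2\|_{L^2}.$$

We apply it with $\phi_1=\varphi_\theta\,\partial f_p(\psi+k,\tau)$ and $\phi_2=\varphi_\theta\,g_q(\psi+k,\tau)$.

Since $\int\varphi_\theta(p)^2\,d\theta=1$, thin pieces contribute at most

$$C\varepsilon^{-1}\operatorname{meas}\{(\psi,p)\mid\lambda\le2\Lambda\varepsilon\}=O(\varepsilon).$$

Consider the other pieces. At $\tau=0$, every relevant value of $|\partial f_p|$ is at most $\omega^+(\psi,\rho_p)/\varepsilon$.

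At $\tau=1$, the point $\psi$ itself is within $\varepsilon$ of a wall, so its index is near when $\Lambda$ is large. The $N$ preceding indices are then stable. Thus $S(\psi)$ is a fixed set on the piece, and $g_q(\psi+k,1)=0$ for $k\notin S(\psi)$. Every relevant value of $|\partial f_p|$ is therefore at most $\omega^-(\psi,\rho_p)/\varepsilon$.

Apply the Cauchy–Schwarz inequality in $\theta$ and $\psi$. Since $\operatorname{meas}W_\varepsilon=O(\varepsilon)$ and $\omega^\pm$ are bounded, these pieces contribute at most

$$\frac C\varepsilon\Big(\int_I\int_{W_\varepsilon}(\omega^++\omega^-)\Big)^{1/2}(\varepsilon\delta)^{1/2}=C\Big(\delta\int_I\Omega_\varepsilon(\rho_p)\,dp\Big)^{1/2}.$$

This bound is independent of $a$ and tends to zero with $\varepsilon$.

*Step 6: conclusion.* Let $\varepsilon\to0$ in Steps 3–5. For $k\in S^*$, the function

$$(\psi,\tau)\mapsto\frac1\delta\int_IF_{\rho_p}(\psi+k+(1-\tau)\rho_p)\,dp$$

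has a weak derivative $\partial$ whose $L^2(\mathcal O)$ norm is bounded independently of $I$.

By Lebesgue's differentiation theorem for $L^1(\mathcal O)$-valued functions, these averages converge to the integrand as $I$ shrinks to almost any $p$. The bound passes to the limit, so $\partial F_{\rho_p}\in L^2(O+k)$.

This holds for every coordinate and almost every segment. Hence $F_\rho\in H^1(O+k)$ for almost every $\rho\in B$. For nonresonant $\rho$, the function $F_\rho$ takes finitely many values on $O+k$, outside a null set. Its weak gradient therefore vanishes, and it is constant. □

### 3.3 Frequencies in the limit

*Proof of Theorem 1* Let $\rho\in B$ be nonresonant and satisfy the conclusion of Proposition 2 for every $\bar v\in V$. Fix $\bar v$, and write $T=T_\rho$ and $F=F_\rho$.

By minimality, there is an $n$ such that every $\psi$ satisfies $\psi+j\rho\in O+\mathbb Z^d$ for some $j\in[N,n]$. A *cell* is a nonempty set

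$$Z=\{z\mid T^jz\in C_j,\ 0\le j\le n\},$$

where the $C_j$ are chambers in $K$. There are finitely many cells. Each is open and convex, and $T,\dots,T^{n+1}$ act on it as translations.

Every $z\in Z$ is mapped by one of $T^N,\dots,T^n$ into $O+S^*$. By Proposition 2 and (7), $F$ is almost everywhere constant near each point of $Z$. It therefore equals a constant $\phi(Z)$ almost everywhere on $Z$. Let $\mathcal F_\rho$ collect these constants, over all cells and all $\bar v$.

Consider a $\rho$-run. Normal cones at vertices are full-dimensional, so we can choose chambers $C_t$ with $z_t\in\operatorname{cl}C_t$ and $v(\cdot)=v_t$ on $C_t$. For large $t$, we have $C_t\subseteq K$.

Apply Lemma 2 to the points $z_{t+j}-\sum_{l<j}v_{t+l}$, $0\le j\le n+1$, and to the correspondingly translated chambers. For large $t$, it gives a $z$ with $T^jz\in C_{t+j}$ for $0\le j\le n+1$. Thus $C_t,\dots,C_{t+n}$ define a cell $Z_t$, and $Z_t\cap T^{-1}Z_{t+1}$ is nonempty and open. By (7), $\phi(Z_t)=\phi(Z_{t+1})$. Let $\phi^*$ be the eventual common value.

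Take any sequence of index windows whose lengths tend to infinity. Along a subsequence, the empirical distributions of $z_t$ over the windows converge weakly to a probability measure $\nu$. By (4), its projection on $\mathbb T^d$ is rotation invariant, and so equals Lebesgue measure. Hence $\nu$ is absolutely continuous.

In particular $\nu(W)=0$. It follows from (4) that $\nu$ is $T$-invariant and that the frequencies of $\bar v$ in the windows tend to $\nu\{z\mid v(z)=\bar v\}$. By Birkhoff's theorem, this number equals $\int F\,d\nu$.

For $\nu$-almost every $z$, the point $z$ lies in a cell $Z$ and is an accumulation point of $\{z_t\}$. If $t$ is large and $z_t$ is close to $z$, then (4) gives $Z_t=Z$. So $F=\phi^*$ $\nu$-almost everywhere. Every subsequential limit of window frequencies is therefore $\phi^*$, which proves almost convergence. □

### 3.4 Convergence for linear programs

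Let $Y$ be a face of $X$. Put $E_Y=\operatorname{span}(AY-AY)$, and let $\Pi_Y$ be the orthogonal projection onto $E_Y$.

**Proposition 3** (reduction to a run) *There is a null subset $\mathcal N_Y$ of $\operatorname{aff}AY$, depending only on $A$ and $Y$ and containing the relative boundary of $AY$, with the following property. Let Assumptions 1 and 2 hold, let $u^t\to u^*$, $X(u^*)=Y$ and $y^*\in AY\setminus\mathcal N_Y$, and suppose that*

$$\Pi_Y(u^{t+1}-u^t)=\alpha_t\big(Ax^t-y^*+o(1)\big).\tag{14}$$

*Then $\{x^t\}$ is almost convergent. Its limit belongs to a finite subset of $\{x\in Y\mid Ax=y^*\}$ that depends only on $A$, $Y$ and $y^*$.*

*Proof* For $u$ near $u^*$, the set $X(u)$ consists of the minimizers of $(u-u^*)^TAx$ over $Y$. By Assumption 2, for large $t$, the point $Ax^t$ is a vertex of $AY$ whose only preimage in $Y$ is $x^t$. This settles the case $E_Y=\{0\}$, with $\mathcal N_Y=\emptyset$.

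Otherwise, let $d=\dim E_Y$. Choose a vertex $y^0$ of $AY$ and a rational basis matrix $\Gamma$ of $E_Y$ such that $AY=y^0+\Gamma Q$, where $Q$ has its vertices in $\mathbb Z^d$. Put $H=\Gamma^T\Gamma$, and define $z_t$, $v_t$ and $\rho$ by

$$\Gamma z_t=\Pi_Y(u^t-u^*)/\alpha_t,\qquad Ax^t=y^0+\Gamma v_t,\qquad y^*=y^0-\Gamma\rho.$$

Then $v_t$ minimizes $z_t^THv$ over the vertices of $Q$. By (14),

$$\Gamma(z_{t+1}-z_t-v_t-\rho)=\Big(\frac1{\alpha_{t+1}}-\frac1{\alpha_t}\Big)\Pi_Y(u^{t+1}-u^*)+o(1),$$

which tends to zero by Assumption 1. So the tail of the sequence is a $\rho$-run.

Let $\mathcal N_Y$ consist of the relative boundary of $AY$ and the points corresponding to the exceptional $\rho$ of Theorem 1. That theorem gives almost convergence, with finitely many possible limits. Since $\{z_t\}$ is bounded, the mean of $v_t+\rho$ tends to zero. The limit therefore satisfies $Ax=y^*$. □

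**Theorem 2** (convergence to a single optimum) *There is a null set $\mathcal N\subset\mathbb R^m$, depending only on $A$ and $X$, such that the following holds for the program (1). For every $b\in\operatorname{int}AX\setminus\mathcal N$ and every $c\in\mathbb R^n$, there is a finite set $X^\circ\subseteq X^*$ such that each execution of (2) under Assumptions 1 and 2, from any $u^0$, determines a point $x^\infty\in X^\circ$ with*

$$\bar x^t\to x^\infty\quad\text{for all convexity weights satisfying Assumption 3.}$$

*Proof* Let $\mathcal N$ be the union of the sets $AY$ of dimension less than $m$ and of the sets $\mathcal N_Y$ for the remaining faces $Y$.

Let $u^*$ be dual optimal, and put $Y=X(u^*)$. Then $b\in AY$, so $b\in\operatorname{int}AY$. The subdifferential $AY-b$ of the dual function at $u^*$ thus contains the origin in its interior, and $u^*$ is the unique maximizer. Proposition 1 gives $u^t\to u^*$. Apply Proposition 3 with $y^*=b$, and then Lemma 1. □

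*Remark 1* The same conclusion holds for constraints $Ax\le b$, with projection onto $\mathbb R^m_+$, if $b\notin\mathcal N$ and some optimal multiplier vector is strictly positive. The projection is then eventually inactive.

### 3.5 Connection with previous results

The convergence theorems in [7,10,12,16,17] hold for all data in their problem classes, and conclude that $\operatorname{dist}(\bar x^t,X^*)\to0$. Theorem 2 discards a null set of right-hand sides and obtains a limit. We know of no earlier general result of this kind for the unmodified method when $X^*$ is not a singleton. For related methods, failure to converge to a point has been shown for the Frank–Wolfe algorithm [4] and for fictitious play [14].

The unperturbed map $T_\rho$ is Welling's herding map [20], and it is closely related to error diffusion [1]. Lemma 3 is close to Volk's finite-type theorem for piecewise translations [19].

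On $S_\rho$, the map is a finite extension of a rotation. Veech [18] showed that such extensions can be minimal without being uniquely ergodic, so minimality alone would not give Theorem 1. For flows on translation surfaces, unique ergodicity in almost every direction is due to Kerckhoff et al. [9].

Pairing a transport equation with a singular integral in the velocity, as in (12), is the commutator method for velocity averaging [8]. Related identities on flat surfaces are used by Forni and Moll [6]. The strategy of bounding velocity averages of a bounded invariant function in $H^1$, and then removing the error at the singular set, is adapted from our recollection of [15]. Those flows are invertible, while $T_\rho$ is not. The pairing of $F_\rho$ with $G_\rho$, and the kernel $w$ that restores positivity, are introduced here for that reason.

## 4 Application to multicommodity network flows

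Consider a directed network with $m$ arcs and finitely many origin–destination pairs with rational demands. Let $X$ be the polytope of flows on simple routes that meet the demands, let $A$ be the arc–route incidence matrix, and let $c=0$. Then $X(u)$ consists of the assignments to shortest routes for the arc lengths $u$. Breaking ties lexicographically in the arc incidence vectors satisfies Assumption 2.

For a vector of tolls $r\in\mathbb R^m_+$, the NMFP is

$$\text{minimize }\sum_a\big(g_a(y_a)+r_ay_a\big)\quad\text{subject to }y=Ax,\ x\in X.\tag{15}$$

**Assumption 4** (arc costs) Each $g_a$ is differentiable on an interval $[0,c_a)$, where $0<c_a\le\infty$. Its derivative is nonnegative, strictly increasing and locally Lipschitz, and both $g_a$ and $g_a'$ tend to infinity at $c_a$. Some $x\in X$ satisfies $(Ax)_a<c_a$ for all $a$.

This includes both cost types tested in [7]: Kleinrock delays, and BPR delays with positive parameters and exponents at least one.

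Put $y_a(u)=(g_a')^{-1}(u_a-r_a)$. The method of [7, Sect. 4.3] starts with $u_a^0\ge g_a'(0)+r_a$, takes $x^t\in X(u^t)$, and sets

$$u_a^{t+1}=\max\big\{u_a^t+\alpha_t\big((Ax^t)_a-y_a(u^t)\big),\ g_a'(0)+r_a\big\}.\tag{16}$$

**Theorem 3** (convergence of route flows) *Let the demands be rational and let Assumption 4 hold. For almost every $r\in\mathbb R_+^m$ there is a finite set $X^\circ$ of optimal route flows in (15) with the following property. Each execution of (16) under Assumptions 1 and 2, from any starting point, determines a point $x^\infty\in X^\circ$ such that $\bar x^t\to x^\infty$ for all convexity weights satisfying Assumption 3.*

*Proof* The optimal arc flow $y^*$ is unique. The dual function is strictly concave on the set onto which (16) projects, and its maximizer is given by $u_a^*=g_a'(y_a^*)+r_a$. With $Y=X(u^*)$, the optimal route flows form the set $\{x\in Y\mid Ax=y^*\}$.

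The function $(u^*)^TAx$ is constant on $Y$, so $u^*\in E_Y^\perp$. If $y^*\in\mathcal N_Y$, then $r$ lies in the image of a subset of $\mathcal N_Y\times E_Y^\perp$ under the locally Lipschitz map $(y,u)\mapsto(u_a-g_a'(y_a))_a$. This product is null in the $m$-dimensional space $\operatorname{aff}AY\times E_Y^\perp$, so the image is null. There are finitely many faces. For almost every $r$ we therefore have $y^*\notin\mathcal N_Y$, and in particular $y^*\in\operatorname{rint}AY$.

The subgradients in (16) are bounded. If $c_a<\infty$, then $y_a(u^t)<c_a$. If $c_a=\infty$, then $u_a^t$ is bounded, because its increases are bounded and it cannot increase while $y_a(u^t)$ exceeds the total demand. Proposition 1 now gives $u^t\to u^*$, and so $y(u^t)\to y^*$.

If $y_a^*>0$, the projection in (16) is eventually inactive on arc $a$. If $y_a^*=0$, then $y_a=0$ on all of $AY$, since $y^*$ is a relative interior point and flows are nonnegative. In that case $\Pi_Ye_a=0$. Hence (14) holds, and Proposition 3 and Lemma 1 apply. □

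## 5 An exceptional right-hand side

Let $X=\{x\in\mathbb R^4_+\mid x_{00}+x_{01}+x_{10}+x_{11}=3\}$ and $c=0$, and relax the constraints

$$x_{10}+x_{11}=1,\qquad x_{01}+x_{11}=1.$$

The variables are the route flows through two consecutive pairs of parallel arcs. On $X^*$, the value of $x_{11}$ ranges over $[0,1]$. Take $\alpha_t=1/(t+1)$.

**Proposition 4** (divergence) *For one value of $u_2^0$ and all but countably many values of $u_1^0$, all subproblem solutions in (2) are unique, and*

$$\liminf_t\bar x_{11}^t\le\tfrac14,\qquad\limsup_t\bar x_{11}^t\ge\tfrac12$$

*for all weights such that $\mu_s^t/\alpha_s$ is nondecreasing in $s$. These include Shor's rule and all $s^k$-rules.*

*Proof* Each coordinate obeys $u^{t+1}=u^t+\alpha_t(3\sigma^t-1)$, where $\sigma^t=\mathbf 1\{u^t<0\}$, and $x_{11}^t=3\sigma_1^t\sigma_2^t$. This is an asymmetric version of the greedy harmonic sums studied in [3]. Put

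$$\Delta_n=\alpha_n-2\alpha_{n+1}+\alpha_{n+2}\sim2n^{-3},\qquad R_n=\sum_{j\ge0}\Delta_{n+3j}\sim\tfrac13n^{-2}.$$

Then $0<R_n<\alpha_n$. If $0<u^n<\alpha_n$, the next three values of $\sigma$ form the block $0,1,0$, and $u^{n+3}=u^n-\Delta_n$. A block thus preserves $e=u^n-R_n$. With $u_2^0=R_0$, the second coordinate repeats this block forever.

For the first coordinate, exclude the countably many starting points for which $u^t\in\{0,R_t\}$ at some $t$. Since $\sum_t\alpha_t=\infty$, there are arbitrarily large $n$ with $0<u^n<\alpha_n$. Since $e\ne0$, a succession of blocks must end. For large $n$, it ends in one of two ways.

(i) If $u^n>\alpha_n$, one extra $0$ gives $0<u^{n+1}<\alpha_{n-3}-\alpha_n=O(n^{-2})$. Blocks resume with a delay of one iteration.

(ii) If $u^n<0$, then $u^n>-\Delta_{n-3}$. The next values are $1,0,0$, and $u^{n+3}\sim3n^{-2}$. Blocks resume without delay and with $e>0$, so the next ending is of type (i).

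Endings of type (i) therefore occur at infinitely many times $N_1<N_2<\cdots$. The succession that ends at $N_{j+1}$ has $e=O(N_j^{-2})$, and also $e>\alpha_{N_{j+1}}-R_{N_{j+1}}$. Hence $\log N_{j+1}\ge2\log N_j-O(1)$.

For one $j$ in three, the coordinates are in phase between $N_j$ and $N_{j+1}$, and $x_{11}^t=3$ at every third iteration. For the other $j$, we have $x_{11}^t=0$. Each such interval contains only a bounded number of exceptions. The $\alpha$-weighted mean of $x_{11}^t$ is thus at least $\frac12-o(1)$ after an in-phase interval, and at most $\frac14+o(1)$ after the next two intervals.

For $a<\frac12$, the sums $P_t=\sum_{s<t}\alpha_s(x_{11}^s-a)$ are therefore unbounded above. Put $\gamma_s^t=\mu_s^t/\alpha_s$ and $\gamma_{-1}^t=0$. Whenever $P_t$ reaches a new maximum,

$$\bar x_{11}^t-a=\sum_{s=0}^{t-1}(\gamma_s^t-\gamma_{s-1}^t)(P_t-P_s)\ge0.$$

This proves the bound on the upper limit. New minima, with $a>\frac14$, give the other bound. □

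## 6 Conclusions and future research

For the two problem classes studied here, and outside a null set of data, the dual subgradient method selects a single primal optimum. The selection is made by the dual iterates. Changing $k$ in the $s^k$-rule, or using any other weights that satisfy Assumption 3, does not change the limit.

The proof gives no convergence rate and no test for membership in the exceptional set. It discards all resonant parameters, so Theorem 2 says nothing about a given rational right-hand side. We do not know whether nonresonance alone suffices.

It also remains to treat irrational demands and inequality constraints with zero multipliers, and to determine when $X^\circ$ is a singleton. For networks, it would be useful to know how far the selected route flows are from the proportional ones preferred in traffic assignment [2,5].

## References

1. Adler, R.L., Kitchens, B., Martens, M., Pugh, C., Shub, M., Tresser, C.: Convex dynamics and applications. Ergod. Theory Dyn. Syst. **25**, 321–352 (2005)
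2. Bar-Gera, H., Boyce, D., Nie, Y.: User-equilibrium route flows and the condition of proportionality. Transp. Res. Part B **46**, 440–462 (2012)
3. Bettin, S., Molteni, G., Sanna, C.: Greedy approximations by signed harmonic sums and the Thue–Morse sequence. arXiv:1805.00075
4. Bolte, J., Combettes, C.W., Pauwels, E.: The iterates of the Frank–Wolfe algorithm may not converge. arXiv:2202.08711
5. Florian, M., Morosan, C.D.: On uniqueness and proportionality in multi-class equilibrium assignment. Report CIRRELT-2014-08 (2014)
6. Forni, G., Moll, N.: Cohomological equation for geodesic flows on flat surfaces. Preprint (2025)
7. Gustavsson, E., Patriksson, M., Strömberg, A.-B.: Primal convergence from dual subgradient methods for convex optimization. Math. Program. **150**, 365–390 (2015)
8. Jabin, P.-E., Lin, H.-Y., Tadmor, E.: Commutator method for averaging lemmas. Anal. PDE **15** (2022)
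9. Kerckhoff, S., Masur, H., Smillie, J.: Ergodicity of billiard flows and quadratic differentials. Ann. Math. **124**, 293–311 (1986)
10. Larsson, T., Liu, Z.: A Lagrangean relaxation scheme for structured linear programs with application to multicommodity network flows. Optimization **40**, 247–284 (1997)
11. Larsson, T., Patriksson, M., Strömberg, A.-B.: Conditional subgradient optimization: theory and applications. Eur. J. Oper. Res. **88**, 382–403 (1996)
12. Larsson, T., Patriksson, M., Strömberg, A.-B.: Ergodic, primal convergence in dual subgradient schemes for convex programming. Math. Program. **86**, 283–312 (1999)
13. Lorentz, G.G.: A contribution to the theory of divergent sequences. Acta Math. **80**, 167–190 (1948)
14. Moon, J.: Zero-sum fictitious play cannot converge to a point. arXiv:2604.07544
15. OpenAI: Ergodicity of triangular billiards with an irrational angle. Preprint (2026). Cited from memory; no result from it is used.
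16. Sherali, H.D., Choi, G.: Recovery of primal solutions when using subgradient optimization methods to solve Lagrangian duals of linear programs. Oper. Res. Lett. **19**, 105–113 (1996)
17. Shor, N.Z.: Minimization Methods for Non-Differentiable Functions. Springer, Berlin (1985)
18. Veech, W.A.: Strict ergodicity in zero dimensional dynamical systems and the Kronecker–Weyl theorem mod 2. Trans. Am. Math. Soc. **140**, 1–33 (1969)
19. Volk, D.: Attractors of piecewise translation maps. Preprint (2017)
20. Welling, M.: Herding dynamical weights to learn. In: Proceedings of the 26th International Conference on Machine Learning, pp. 1121–1128 (2009)
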